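# A Method of Types for Optimal Transport Regularized Divergences: Application to Adversarial Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many degrees of freedom an optimal-transport-regularized divergence retains when some moves are free, as they are in adversarial training. Let $N$ be the greatest length of a sequence with $c(x_i,x_j)>0$ for all $i<j$. For norm-ball perturbations this is the packing number at the perturbation size. On every Polish space and for every cost $c$, we show that the regularized KL divergence between a distribution and its empirical measure obeys the method-of-types bounds of an $N$-letter alphabet, with the same constants. For hard-constraint costs, symmetric or not, the correspondence is exact at every sample size $n$: the worst-case exponential moment is the multinomial Shtarkov sum, and the worst-case mean of Pearson's statistic is $N-1$. A neighborhood of radius $O(1/n)$ is a distribution-free confidence region if and only if $N<\infty$. For symmetric hard constraints and $n$ above a constant multiple of $N$, the least such radius is $(\kappa N+O(\sqrt N))/n$, where $\kappa\approx0.580$. This yields a generalization certificate for the $ARMOR_D$ training methods that holds for all bounded losses at once. The proofs combine a Turán theorem with prescribed marginals and a cycle expansion for smoothed empirical measures.

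## 1 Introduction

Adversarial training protects a classifier by letting a simulated attacker perturb each training sample within a small norm ball [16]. It can be written as distributionally robust optimization (DRO) over an optimal transport (OT) neighborhood of the empirical distribution $P_n=\frac1n\sum_{i}\delta_{z_i}$ [9]. Birrell and Ebrahimi [5] allow the attacker to re-weight the samples before moving them. From a divergence $D$ and a cost function $c$ they form the OT-regularized divergence

$$
D^c(\nu\|\mu)=\inf_{\eta}\{D(\eta\|\mu)+C(\eta,\nu)\},\qquad C(\eta,\nu)=\inf_{\pi:\,\pi_1=\eta,\,\pi_2=\nu}\int c\,d\pi .\tag{1}
$$

Their $ARMOR_D$ methods then solve

$$
\inf_\theta\ \sup_{Q:\,D^c(Q\|P_n)\le\epsilon}E_Q[\mathcal L_\theta].\tag{2}
$$

The costs in their experiments keep the label fixed and charge a perturbation $u\mapsto\tilde u$ of the input either

$$
\infty1_{\|u-\tilde u\|>\rho}\qquad\text{or}\qquad\gamma\sum_i(|u_i-\tilde u_i|-\rho)_+^2 .\tag{3}
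$$

Both costs vanish on a whole ball. They therefore fall outside the hypotheses under which [5] shows that $D^c$ separates distributions. Since $D^c$ cannot detect displacements smaller than $\rho$, one might expect it to behave like a divergence on a finite alphabet. However, being within distance $\rho$ is not a transitive relation, so there is no quotient space to serve as that alphabet. We ask whether $D^c$ nevertheless has an exact effective alphabet size.

Let $\mathbf z=(z_1,\dots,z_n)$ be i.i.d. from $P$. On $N$ letters, the alphabet size can be read off from any of three classical identities, which hold for every fully supported $P$:

$$
E[n\chi^2(P_n\|P)]=N-1,\qquad E\big[e^{nKL(P_n\|P)}\big]=S_{N,n},\qquad E\Big[\frac1{P^n(T(\mathbf z))}\Big]=\binom{n+N-1}{n}.\tag{4}
$$

Here $T(\mathbf z)$ is the type class of $\mathbf z$, that is, its set of rearrangements, and

$$
S_{N,n}=\sum_{n_1+\dots+n_N=n}\binom{n}{n_1,\dots,n_N}\prod_{i=1}^N\Big(\frac{n_i}n\Big)^{n_i}
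$$

is the Shtarkov sum. The last two identities give the finite-sample bounds of the method of types [10, 12].

**The Effective Alphabet Size:** We define the **ladder number** of a cost function by

$$
N=N(c):=\sup\{m:\text{ there exist }x_1,\dots,x_m\text{ with }c(x_i,x_j)>0\text{ for all }i<j\},\tag{5}
$$

and we call such a sequence a ladder. For the costs (3), $N$ is the largest number of inputs that are pairwise more than $\rho$ apart, summed over the labels. For $D\in\{KL,\chi^2\}$ we study the statistics

$$
\Delta_n^D:=\inf_\eta\{D(P_n\|\eta)+C(\eta,P)\},\qquad\Delta_n:=\Delta_n^{KL}.\tag{6}
$$

Thus $\Delta_n$ is the radius at which the neighborhood in (2) first contains $P$, when the information divergence is KL with its arguments reversed. This is the order-one limit of the Rényi family in [5]. Our main result is that, for every cost with values in $\{0,\infty\}$ and every $n$,

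$$
\sup_PE\big[n\Delta_n^{\chi^2}\big]=N-1,\qquad\sup_PE\big[e^{n\Delta_n}\big]=S_{N,n},\qquad\sup_PE\Big[\frac1{P^n(T_c(\mathbf z))}\Big]=\binom{n+N-1}{n}.\tag{7}
$$

Here $T_c(\mathbf z)$ is the set of samples to which $\mathbf z$ can be matched at zero cost. The same identities hold with $D^c(P_n\|P)$ in place of $\Delta_n^D$. For all other costs they hold as upper bounds. We assume no metric structure for $c$, no symmetry, and no compactness.

Section 2 outlines the derivation and lists its consequences for (2). Section 3 gives examples, and Section 4 contains the precise statements and proofs.

### 1.1 Comparison with Related Statistical Guarantees

1) Birrell and Shen [6] prove concentration of the optimal value of (2) at a fixed radius, in terms of covering numbers of the loss class. We study coverage of $P$ itself, which involves no loss class. Liu, Van Parys and Lam [15] give finite-sample coverage bounds for KL smoothed by a Wasserstein or Lévy–Prokhorov ball, on compact subsets of $\mathbb R^d$. Their Lévy–Prokhorov divergence is at most $KL^c(P_n\|P)$ for the corresponding hard cost, so our upper bounds apply to it too.

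2) Continuous spaces are usually reduced to finite ones by coverings or partitions, both for Sanov bounds [7] and for robust generalization [21]. In our setting, this approach replaces $N$ by the number of cells in a partition such that all moves within a cell are free. That number can be exponential in the dimension when $N$ is linear in it, and it can be infinite when $N=2$ (Section 3).

3) On a finite alphabet, Agrawal [1] bounded the moment generating function of $nKL(P_n\|P)$, and Guo and Richardson [12] refined the bound. Mardia et al. [17] proved a variance bound of order $N$. For Gaussian-smoothed empirical measures, Goldfeld et al. [11] expressed the mean $\chi^2$-divergence through $\chi^2$-information, and Sreekumar and Kato [19] obtained deviation bounds by empirical process methods. Theorem 4.3 extends the Guo–Richardson bound, with no loss, to every Markov kernel of finite $\chi^2$-information. We borrow Agrawal's linearization of $u^t$. We also use the second-moment formula for permutation mixtures from Han and Niles-Weed [13], whose expansion around the constant kernel resembles ours.

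4) On a finite space, $N$ is the size of the largest acyclic induced subgraph of the digraph of free moves. The case $n=1$ of our exponential bound is then a known inequality from bandit theory [3]; see also [14, 18] for the symmetric case. Stromme [20] bounds the $L^2$ norm of entropic transport plans by covering numbers, in the spirit of Theorem 4.1.

## 2 The Method of Types: Main Identity and Consequences

We first sketch the exponential bound. The key object is a kernel $k\ge0$ satisfying

$$
k=0\text{ on }\{c>0\},\qquad\int k(\cdot,y)P(dy)=\int k(x,\cdot)P(dx)=1\quad P\text{-a.e.},\qquad\iint k^2\,dP\,dP\le N.\tag{8}
$$

Put $k_n=\frac1n\sum_ik(z_i,\cdot)$. Let $\xi_i=k(z_i,\cdot)-1\in L^2(P)$, and let $\Sigma$ be the covariance operator of $\xi_i$. Moving $P_n$ to $k_nP$ costs nothing, and we will show that

$$
\begin{aligned}
E\big[e^{n\Delta_n}\big]&\le E\big[e^{nKL(k_nP\|P)}\big]\le E\prod_{i=1}^n\Big(1+\frac1n\sum_{j=1}^n\langle\xi_i,\xi_j\rangle\Big)\\
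&=\sum_{m=0}^n\binom nm n^{-m}\sum_{\sigma\in\mathfrak S_m}\ \prod_{\text{cycles }\tau\text{ of }\sigma}\operatorname{tr}\Sigma^{|\tau|}.
\end{aligned}
$$

The two inequalities follow from data processing and Jensen's inequality. Every trace is at most $N-1$. On an $N$-letter alphabet each step is an equality and every trace equals $N-1$, which explains why no constant is lost.

### 2.1 Interpreting the Intermediate Distribution: Sample Weights

The proof produces an explicit $\eta$ for (6). Each population point $y$ is shared among the samples that can reach it for free, which gives $z_i$ the weight

$$
\int_{\{k_n>0\}}\frac{k(z_i,y)}{\sum_jk(z_j,y)}\,P(dy).
$$

Population mass with $k_n(y)=0$ is left in place. A partition argument corresponds to a block-diagonal $k$. Allowing the blocks to overlap lowers the number of cells to the ladder number.

### 2.2 Properties of the Covering Radius

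For $\delta\in(0,1)$, define the least distribution-free radius by

$$
\epsilon_n^*(\delta):=\inf\{\epsilon\ge0:\ P^n(\Delta_n>\epsilon)\le\delta\text{ for all }P\}.\tag{9}
$$

Let $\Pi_\mu$ be Poisson with mean $\mu$, and set

$$
g(\mu):=E[\Pi_\mu\log(\Pi_\mu/\mu)],\qquad\kappa:=\max_{\mu>0}g(\mu)=g(\mu_*).\tag{10}
$$

The function $2g$ is the mean Poisson deviance. Lemma A.1 shows that the maximum exists and that $1/2<\kappa<1$. Numerically, $\kappa\approx0.580$ and $\mu_*\approx1.34$; the proofs do not use these values. We obtain the following.

1. For every cost and fixed $\delta$, we have $\epsilon_n^*(\delta)=O(1/n)$ if and only if $N<\infty$ (Theorem 4.7).
2. For symmetric hard costs with $n\ge\mu_*N$, we have $n\epsilon_n^*(\delta)=\kappa N+O_\delta(\sqrt N)$ (Theorem 4.7). The Wilks calibration $n\epsilon\approx N/2$ is therefore not uniformly valid.
3. At any radius $\epsilon>\epsilon_n^*(\delta)$, with probability at least $1-\delta$, the $ARMOR_{KL}$ objective plus $\epsilon$ bounds the population risk of every $[0,1]$-valued loss (Corollary 4.9).

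## 3 Examples

### 3.1 Norm-Ball Perturbations

On $[0,1]^d$ with the $\ell_\infty$ norm and label set $\mathcal Y$, both costs in (3) have $N=|\mathcal Y|\lceil1/\rho\rceil^d$. If the data lie in a closed subset, the upper bounds hold with the packing number of that subset. Here the loss depends only on the perturbed input and its label. A frozen copy of the input, which [5] uses for the TRADES and MART losses, would make $N$ infinite.

On the Euclidean unit ball of $\mathbb R^d$ with $\rho=\sqrt2$, the points of a ladder have pairwise negative inner products. Hence $N=d+1$, attained by the regular simplex. By the isodiametric inequality, a partition into sets of diameter at most $\sqrt2$ needs at least $2^{d/2}$ cells.

On the unit ball of $\ell^2$, any $m$ points satisfy $\sum_{i<j}\|x_i-x_j\|^2\le m^2$. Hence $N=2$ for $\rho=\sqrt3$, and (7) gives exactly the constants of a coin toss. By Borsuk's theorem, this ball has no finite partition into sets of diameter at most $\sqrt3$.

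### 3.2 Combinatorial Costs

A union bound shows that some tournament on $M$ vertices has no transitive subtournament with more than $2\log_2M+1$ vertices. If its arcs are the free moves, then $N\le2\log_2M+1$. Yet no two distinct points can be freely exchanged, so a partition argument needs $M$ cells.

The next example, based on a construction in [2], shows why one cannot prove (7) by counting types. Take a graph on $M$ vertices with no clique or independent set larger than $2\log_2M$ [4]. Let the free moves be the edges of its disjoint union with its complement, and write $v'$ for the second copy of $v$. Then $N\le4\log_2M$. Nevertheless, none of the $M$ samples $(v,v')$ lies in the set $T_c$ of another. So even for $n=2$, the number of mutually unmatched types can be exponential in $N$.

## 4 The Method of Types: Rigorous Statements and Proofs

Throughout, $\mathcal Z$ is a Polish space and $\mathcal P(\mathcal Z)$ is its set of Borel probability measures. A **cost function** is a lower semicontinuous $c:\mathcal Z^2\to[0,\infty]$ that vanishes on the diagonal. It is **hard** if its only values are $0$ and $\infty$.

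The set $F=\{c=0\}$ of free moves is closed. We write $\mu\rightsquigarrow\nu$ if some coupling of $\mu$ and $\nu$ is concentrated on $F$. In that case $C(\mu,\nu)=0$. For a hard cost, $C(\mu,\nu)=\infty$ otherwise.

We use $\chi^2(\mu\|\nu)=\int(d\mu/d\nu)^2d\nu-1$. Both $KL$ and $\chi^2$ are infinite unless $\mu\ll\nu$. The statistics (6) are partial infima of Borel functions on a product of Polish spaces, so they are universally measurable.

For real $N\ge1$, define the polynomial

$$
G_{N,n}(t):=\sum_{m=0}^n\binom nm\Big(\frac tn\Big)^m\prod_{j=0}^{m-1}(N-1+j).\tag{11}
$$

For $t\ge0$ it is nondecreasing in $N$. The binomial series gives $G_{N,n}(t)\le(1-t)^{-(N-1)}$ for $0\le t<1$. For integer $N$ we have $G_{N,n}(1)=S_{N,n}$ [12, Eqs. (7) and (9)].

### 4.1 A Turán Theorem with Prescribed Marginals

We use Turán's theorem in the following form [4]: a graph on $m$ vertices with independence number at most $N$ has average degree at least $m/N-1$.

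**Theorem 4.1 (Free Self-Coupling).** *Let $c$ be a cost function with $N<\infty$, and let $P\in\mathcal P(\mathcal Z)$. Then there is a Borel function $k:\mathcal Z^2\to[0,\infty)$ satisfying (8).*

**Remark 4.2.** Equivalently, every distribution has a zero-cost coupling with itself whose $\chi^2$-information is at most $N-1$.

*Proof.* Let $\mathcal K$ be the set of $k\in L^2(P\otimes P)$ with $k\ge0$, $k=0$ off $F$, and $\|k\|_2^2\le N$. This set is convex and weakly compact. The map sending $k$ to its two marginal densities is bounded and linear into $L^2(P)^2$. The image of $\mathcal K$ is therefore closed and convex.

Suppose that the image does not contain $(1,1)$. By strict separation, there are real-valued Borel functions $a,b\in L^2(P)$ with

$$
\int(a-b)\,dP>\sup_{k\in\mathcal K}\iint k(x,y)\big(a(x)-b(y)\big)P(dx)P(dy)=\sqrt N\,\|w\|_2,
$$

where $w(x,y)=(a(x)-b(y))_+1_F(x,y)$. In particular,

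$$
M:=\int(a-b)_+\,dP>\sqrt N\,\|w\|_2 .\tag{12}
$$

We now attach an interval to each point. Let $\Omega=\{(x,s):b(x)<s<a(x)\}$, with the probability measure $\omega=M^{-1}(P\otimes\mathrm{Leb})|_\Omega$. Define

$$
A=\big\{\big((x,s),(y,t)\big)\in\Omega^2:\ s\ge t,\ (x,y)\in F\big\},
$$

and let $H$ be the union of $A$ and its transpose. For fixed $(x,y)\in F$, the admissible pairs $(s,t)$ lie in the triangle $b(y)<t\le s<a(x)$, whose area is $w(x,y)^2/2$. By (12),

$$
\omega^{\otimes2}(H)\le2\,\omega^{\otimes2}(A)\le\|w\|_2^2/M^2<1/N.\tag{13}
$$

Draw $m$ independent points from $\omega$, and join two indices when their points form a pair in $H$. List any independent set of this graph as $(x_1,s_1),(x_2,s_2),\dots$ with $s_1\ge s_2\ge\cdots$. Then $(x_i,x_j)\notin F$ for $i<j$, so the $x_i$ form a ladder. The independence number is thus at most $N$.

Taking expectations in Turán's theorem gives $(m-1)\,\omega^{\otimes2}(H)\ge m/N-1$. Letting $m\to\infty$ contradicts (13). ∎

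### 4.2 Smoothed Empirical Measures

**Theorem 4.3.** *Assume the following:*

1. *$P$ and $Q$ are probability measures on Polish spaces, and $z_1,\dots,z_n$ are i.i.d. from $P$.*
2. *$k$ is the density, with respect to $P\otimes Q$, of a coupling of $P$ and $Q$.*
3. *$I:=\iint k^2\,dP\,dQ-1$ is finite.*

*Put $k_n=\frac1n\sum_ik(z_i,\cdot)$ and $Z=nKL(k_nQ\|Q)$. Then*

$$
E[n\chi^2(k_nQ\|Q)]=I,\qquad E[e^{tZ}]\le G_{I+1,n}(t)\quad(0\le t\le1),\tag{14}
$$

$$
E[Z]\le\kappa(I+1),\qquad\operatorname{Var}[Z]\le10(I+1).\tag{15}
$$

**Remark 4.4.** If $P=Q$ is supported on $N$ atoms and $k(x,y)=1_{x=y}/P(\{x\})$, then $I=N-1$ and $Z=nKL(P_n\|P)$. This recovers the bound in [12].

*Proof.* We prove (14) here and (15) in Appendix A.1. The random vectors $\xi_i=k(z_i,\cdot)-1\in L^2(Q)$ are i.i.d. They satisfy $\langle\xi_i,1\rangle=0$ a.s., $E\xi_i=0$, and $E\|\xi_i\|^2=I$. Since $\chi^2(k_nQ\|Q)=\|\frac1n\sum_i\xi_i\|^2$, the first identity follows.

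The operator $R=E[k(z_1,\cdot)\otimes k(z_1,\cdot)]$ has trace $I+1$. By Jensen's inequality,

$$
\langle h,Rh\rangle=E\langle k(z_1,\cdot),h\rangle^2\le\iint k(x,y)h(y)^2P(dx)Q(dy)=\|h\|^2 .
$$

Thus $\Sigma=E[\xi_1\otimes\xi_1]$ satisfies $0\le\Sigma\le R\le\mathrm{Id}$. Hence, for every $\ell\ge1$,

$$
0\le\operatorname{tr}\Sigma^\ell\le I,\qquad0\le\operatorname{tr}R^\ell\le I+1.\tag{16}
$$

Next apply Jensen's inequality under each probability measure $k(z_i,\cdot)Q$:

$$
Z=\sum_i\int k(z_i,y)\log k_n(y)\,Q(dy)\le\sum_i\log\langle k(z_i,\cdot),k_n\rangle .
$$

We have $\langle k(z_i,\cdot),k_n\rangle=1+\frac1n\sum_j\langle\xi_i,\xi_j\rangle$. Also $u^t\le1+t(u-1)$ for $u>0$ and $t\in[0,1]$. Therefore

$$
e^{tZ}\le\prod_{i=1}^n\Big(1+\frac tn\sum_j\langle\xi_i,\xi_j\rangle\Big)=\sum_{J\subseteq[n]}\Big(\frac tn\Big)^{|J|}\sum_{\sigma:J\to[n]}\prod_{i\in J}\langle\xi_i,\xi_{\sigma(i)}\rangle .\tag{17}
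$$

Each product on the right is integrable, by induction on $|J|$. If $\sigma$ permutes $J$, the product is bounded in absolute value by $\prod_{i\in J}\|\xi_i\|^2$. Otherwise there is an $i\in J\setminus\sigma(J)$, and $z_i$ appears in only one factor. That factor is bounded in absolute value by $1+\langle k(z_i,\cdot),k(z_{\sigma(i)},\cdot)\rangle$, whose integral over $z_i$ is $2$. What remains is the product for $J\setminus\{i\}$.

In the second case, integrating over $z_i$ without absolute values gives zero. So only permutations of $J$ contribute to the expectation of (17). Distinct cycles involve independent samples, and a cycle of length $\ell$ contributes

$$
E\operatorname{tr}\big[(\xi_1\otimes\xi_1)\cdots(\xi_\ell\otimes\xi_\ell)\big]=\operatorname{tr}\Sigma^\ell .
$$

Now (16) and the identity

$$
\sum_{\sigma\in\mathfrak S_m}u^{\#\text{cycles}(\sigma)}=u(u+1)\cdots(u+m-1)\tag{18}
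$$

give $E[e^{tZ}]\le G_{I+1,n}(t)$. ∎

### 4.3 Exact Worst-Case Identities

The following elementary lemma lets us exchange re-weighting and free transport.

**Lemma 4.5 (Exchange).** *For $D\in\{KL,\chi^2\}$ and $\mu,\nu\in\mathcal P(\mathcal Z)$,*

$$
\inf_{\eta:\,\eta\rightsquigarrow\nu}D(\mu\|\eta)=\inf_{\zeta:\,\mu\rightsquigarrow\zeta}D(\zeta\|\nu).
$$

*Proof.* Suppose that $\mu\rightsquigarrow\zeta$. Disintegrating the coupling over its second coordinate gives a Markov kernel $B$ with $\zeta B=\mu$, such that $B(y,\{x:(x,y)\in F\})=1$ for $\zeta$-a.e. $y$. Set $B(y,\cdot)=\delta_y$ on the exceptional set. Then $\eta=\nu B$ satisfies $\eta\rightsquigarrow\nu$. By data processing,

$$
D(\mu\|\eta)=D(\zeta B\|\nu B)\le D(\zeta\|\nu).
$$

Conversely, suppose that $\eta\rightsquigarrow\nu$. Disintegrating over the first coordinate gives, in the same way, a kernel $K$ that uses only free moves and has $\eta K=\nu$. Take $\zeta=\mu K$ and apply data processing again. ∎

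For $\mathbf z\in\mathcal Z^n$, define

$$
T_c(\mathbf z)=\{\mathbf y\in\mathcal Z^n:\text{ for some }\sigma\in\mathfrak S_n,\ (z_{\sigma(i)},y_i)\in F\text{ for all }i\}.
$$

**Theorem 4.6 (Method of Types).** *Let $c$ be a cost function with $N<\infty$, and let $n\ge1$. For every $P\in\mathcal P(\mathcal Z)$:*

1. *$E[e^{tn\Delta_n}]\le G_{N,n}(t)$ for $0\le t\le1$. In particular, $E[e^{n\Delta_n}]\le S_{N,n}$.*
2. *$E[n\Delta_n^{\chi^2}]\le N-1$.*
3. *$E[1/P^n(T_c(\mathbf z))]\le\binom{n+N-1}{n}$.*

*If $c$ is hard, then the identities (7) hold. All of these statements remain true with $D^c(P_n\|P)$ in place of $\Delta_n^D$.*

*Proof.* **Upper bounds.** Take $k$ from Theorem 4.1. Almost surely $P_n\rightsquigarrow k_nP$, so Lemma 4.5 gives

$$
\Delta_n^D\le D(k_nP\|P).\tag{19}
$$

Items 1 and 2 follow from (14), with $Q=P$ and $I\le N-1$.

For item 3, consider $q(\mathbf y)=\frac1{n!}\sum_\sigma\prod_ik(z_{\sigma(i)},y_i)$. This is a probability density with respect to $P^n$ that vanishes off $T_c(\mathbf z)$. By Cauchy–Schwarz,

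$$
\frac1{P^n(T_c(\mathbf z))}\le\int q^2\,dP^n=\frac1{n!}\sum_{\sigma\in\mathfrak S_n}\prod_i\langle k(z_i,\cdot),k(z_{\sigma(i)},\cdot)\rangle .
$$

In expectation, a cycle of length $\ell$ contributes $\operatorname{tr}R^\ell\le N$. Item 3 now follows from (18).

**Sharpness.** Let $c$ be hard and let $x_1,\dots,x_N$ be a ladder. For $s\in(0,1)$, define $P$ on the ladder by

$$
P(\{x_1,\dots,x_i\})=s^{N-i},\qquad1\le i\le N.\tag{20}
$$

Its weights satisfy $(1-s)s^{N-i}\le p_i\le s^{N-i}$. If $\eta\rightsquigarrow P$, then mass at $x_i$ can move only to $x_1,\dots,x_i$. Hence $\eta(\{x_i\})\le p_i/(1-s)$. It follows that

$$
\Delta_n\ge KL(P_n\|P)+\log(1-s),\qquad1+\Delta_n^{\chi^2}\ge(1-s)\big(1+\chi^2(P_n\|P)\big).
$$

Now suppose that $\mathbf y\in T_c(\mathbf z)$ has entries in the ladder and is not a rearrangement of $\mathbf z$. After matching, no ladder index has increased and at least one has decreased. So $P^n(\{\mathbf y\})\le s(1-s)^{-n}P^n(\{\mathbf z\})$. There are at most $N^n$ such $\mathbf y$, which gives

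$$
P^n(T_c(\mathbf z))\le\big(1+N^ns(1-s)^{-n}\big)P^n(T(\mathbf z)).
$$

Applying (4) and letting $s\to0$ proves (7).

**The opposite order.** Put $c^\top(x,y)=c(y,x)$. Reversing ladders shows that $N(c^\top)=N(c)$. For hard $c$, Lemma 4.5 identifies $D^c(P_n\|P)$ with the statistic (6) for $c^\top$. A general cost is dominated by the hard cost $\infty1_{c>0}$, which has the same ladder number. This proves the last assertion. ∎

### 4.4 The Least Covering Radius

**Theorem 4.7.** *Let $c$ be a cost function, let $\delta\in(0,1)$, and put $u=\log(1/\delta)$.*

1. *If $N<\infty$, then for every $n$,*
$$
n\epsilon_n^*(\delta)\le\min\Big\{N-1+\sqrt{2(N-1)u}+u,\ \ \kappa N+\sqrt{10N/\delta}\Big\}.
$$
2. *If $c$ is hard and symmetric, $2\le N<\infty$, and $n\ge\max\{2,\mu_*N\}$, then*
$$
n\epsilon_n^*(\delta)\ge\max\Big\{u,\ \ \kappa N-3-\sqrt{10N/(1-\delta)}\Big\}.
$$
3. *If $N=\infty$, then $n\epsilon_n^*(\delta)\to\infty$ as $n\to\infty$.*

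**Remark 4.8.** In the setting of item 2, $\epsilon_n^*(\delta)$ is within universal constant factors of $(N+u)/n$ for all $\delta\le1/2$. The leading constants match both when $N\to\infty$ with $\delta$ fixed and when $u/N\to\infty$.

*Proof.* By (19), $n\Delta_n\le Z$, where $Z$ is as in Theorem 4.3 with $I\le N-1$. For $0\le t<1$, (14) gives

$$
\log Ee^{t(Z-N+1)}\le(N-1)\big(-\log(1-t)-t\big)\le\frac{(N-1)t^2}{2(1-t)}.
$$

A bound $\log Ee^{tY}\le vt^2/(2(1-t))$ on $[0,1)$ implies that $Y>\sqrt{2vu}+u$ has probability at most $e^{-u}$ [8, Section 2.4]. This gives the first bound in item 1. The second follows from (15) and Chebyshev's inequality.

For item 2, let $P$ be supported on a ladder $x_1,\dots,x_N$. By symmetry, no move between distinct ladder points is free. So $\eta\rightsquigarrow P$ forces $\eta(\{x_i\})\le P(\{x_i\})$, and therefore

$$
n\Delta_n\ge Z_0:=nKL(P_n\|P).
$$

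First take $P=p\delta_{x_1}+(1-p)\delta_{x_2}$ with $p^n>\delta$. With probability $p^n$ all samples equal $x_1$, and then $Z_0=n\log(1/p)$. Letting $p^n\downarrow\delta$ gives $n\epsilon_n^*(\delta)\ge u$.

Next give each of $x_1,\dots,x_{N-1}$ mass $\mu_*/n$, and give the remaining mass to $x_N$. If $B_i$ is the number of samples at $x_i$, then $Z_0=\sum_iB_i\log(B_i/EB_i)$. The last term has nonnegative mean by Jensen's inequality. Lemma A.1 bounds the others, so

$$
EZ_0\ge(N-1)\Big(\kappa-\frac{\mu_*}{n-1}\Big)\ge\kappa N-3 .
$$

By (15) and Remark 4.4, $\operatorname{Var}Z_0\le10N$. Chebyshev's inequality then gives $P^n(Z_0>q)>\delta$ for every $q<\kappa N-3-\sqrt{10N/(1-\delta)}$. This proves item 2.

Item 3 is proved in Appendix A.3. ∎

### 4.5 A Certificate for Adversarial Training

The best-performing methods in [5] use $D_f(\eta\|P_n)$ with $f(t)=t\log t$ or $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$. These divergences allow $\eta$ no mass outside the sample. Our radius still works for them, at the price of a small additive term.

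**Corollary 4.9.** *Assume the following:*

1. *$c$ is a cost function, $\delta\in(0,1)$, and $\epsilon>\epsilon_n^*(\delta)$.*
2. *$D_f$ is the KL divergence or an $\alpha$-divergence with $1<\alpha\le2$.*

*Then for every $P$, with probability at least $1-\delta$, all measurable $\mathcal L:\mathcal Z\to[0,1]$ simultaneously satisfy*

$$
E_P[\mathcal L]\le\sup_{Q:\,D_f^c(Q\|P_n)\le\epsilon}E_Q[\mathcal L]+\epsilon .
$$

**Remark 4.10.** An additive term of order $N/n$ is unavoidable. Take a symmetric hard cost with $n\ge N\ge2$, and a distribution on a ladder with $N-1$ atoms of mass $1/n$. Let $\mathcal L$ be the indicator of the unobserved atoms. The supremum is then zero at every radius, whereas $E_P[\mathcal L]$ has mean at least $(N-1)(1-1/n)^n/n$.

*Proof.* With probability at least $1-\delta$ we have $\Delta_n<\epsilon$. On this event, choose $\eta$ and a Markov kernel $K$ with $\eta K=P$ and

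$$
KL(P_n\|\eta)+\iint c(x,y)K(x,dy)\eta(dx)\le\epsilon .\tag{21}
$$

On the sample points, put $w(x)=\eta(\{x\})/P_n(\{x\})>0$. Then $E_{P_n}w\le1$ and $KL(P_n\|\eta)=-E_{P_n}\log w$. Define $v=w$ where $w\le1$, and $v=1+\log w$ elsewhere. Since $1+\log w\le v\le w$, we have

$$
1-\epsilon\le E_{P_n}v\le1 .
$$

Subtracting a multiple of $t-1$ from $f$, we may assume that $f(1)=f'(1)=0$ and $f''(t)=t^{\alpha-2}$, with $\alpha=1$ for KL. We claim that $f(v)\le w-1-\log w$. For $w\le1$, this follows from $f''(t)\le t^{-2}$ on $(0,1]$. For $w>1$, we use $f''\le1$ on $[1,\infty)$ to get

$$
f(v)\le\tfrac12(\log w)^2\le w-1-\log w .
$$

Choose $v'$ with $v\le v'\le\max\{v,1\}$ and $E_{P_n}v'=1$. Then $f(v')\le f(v)$, so $D_f(v'P_n\|P_n)\le KL(P_n\|\eta)$.

Transport $vP_n$ by $K$ and leave the remaining mass in place. The result is

$$
Q=(vP_n)K+(v'-v)P_n .
$$

Since $vP_n\le\eta$, (21) gives $D_f^c(Q\|P_n)\le\epsilon$. Both $P$ and $Q$ dominate $(vP_n)K$, which has mass at least $1-\epsilon$. Hence $E_P[\mathcal L]\le E_Q[\mathcal L]+\epsilon$ for every $\mathcal L$. ∎

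## 5 Conclusions

An OT-regularized divergence has an effective alphabet size, equal to the ladder number of its cost. For hard constraints, three classical multinomial identities persist exactly as worst-case identities on any Polish space. The ladder number also decides when a radius of order $1/n$ covers the population, and it determines that radius to first order for symmetric hard constraints.

For soft or asymmetric costs we have not identified the leading constant of the radius. For image data $N$ will usually far exceed $n$, so distribution-free coverage is unlikely to explain the empirical gains reported in [5]. Theorem 4.3 applies to any free self-coupling, and a coupling adapted to the data distribution may give a much smaller radius.

## A Additional Proofs

### A.1 Mean and Variance of the Smoothed Divergence

*Proof of (15).* **Mean.** Taylor's formula at $1$ and Tonelli's theorem give, for $x\ge0$,

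$$
x\log x-x+1=\int_0^\infty\big(e^{-sx}-e^{-s}+s(x-1)e^{-s}\big)\frac{ds}{s^2},
$$

and the integrand is nonnegative. Thus every $W\ge0$ with mean one satisfies

$$
E[W\log W]=\int_0^\infty\big(Ee^{-sW}-e^{-s}\big)\frac{ds}{s^2}.\tag{22}
$$

For $Q$-a.e. $y$, the variable $Y=k(z_1,y)$ has mean one and finite second moment $m=m(y)$. Jensen's inequality under the size-biased law gives $E[Ye^{-rY}]\ge e^{-rm}$. Integrating over $r\in[0,s]$, we obtain

$$
Ee^{-sY}\le1-(1-e^{-sm})/m .
$$

With $\mu=n/m$, independence then gives

$$
Ee^{-sk_n(y)}\le\exp\big(-\mu(1-e^{-s/\mu})\big)=Ee^{-s\Pi_\mu/\mu}.
$$

By (22), $nE[k_n(y)\log k_n(y)]\le ng(\mu)/\mu\le\kappa\,m(y)$. Since $\int m\,dQ=I+1$, the bound on the mean follows.

**Variance.** Write $a_i=k(z_i,\cdot)$, $S=\sum_ia_i$ and $V=\sum_ia_i^2$. Let $\Phi(s)=s\log(s/n)-s+n$, so that $Z=\int\Phi(S)\,dQ$. The variable $Z_i=\int\Phi(S-a_i)\,dQ$ does not depend on $z_i$. Where $a_i>0$, integrating $\Phi'(s)=\log(s/n)$ gives

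$$
\Phi(S)-\Phi(S-a_i)=a_i\big(\log(S/n)-\theta_i\big),\qquad\theta_i=\sum_{j\ge1}\frac{(a_i/S)^j}{j(j+1)}\in[0,a_i/S].
$$

Apply Jensen's inequality under $a_iQ$ and use $\theta_i^2\le a_i/S$. This yields

$$
\sum_i(Z-Z_i)^2\le2\int_{\{S>0\}}\Big(S\log^2(S/n)+\frac VS\Big)dQ .
$$

The inequality $x\log^2x\le(x-1)^2$ bounds the first term of the integrand by $(S-n)^2/n$. For the second term, if $S\ge n/2$ then $V/S\le2V/n$. If $S<n/2$ then $V/S\le S\le2(S-n)^2/n$.

We have $E\int(S-n)^2dQ=nI$ and $E\int V\,dQ=n(I+1)$. Also $Z\in L^2$ by (14). The Efron–Stein inequality [8, Theorem 3.1] therefore gives

$$
\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2\le6I+4(I+1)\le10(I+1).\qquad∎
$$

### A.2 The Poisson Constant

**Lemma A.1.** *The maximum in (10) is attained, and $1/2<\kappa<1$. If $n\ge2$ and $B$ is binomial with $n$ trials and mean $\mu>0$, then*

$$
E[B\log(B/\mu)]\ge g(\mu)-\frac{\mu}{n-1}.
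$$

*Proof.* Put $L(\mu)=E\log(1+\Pi_\mu)$. Size-biasing gives $g(\mu)=\mu(L(\mu)-\log\mu)$. So $g$ is continuous, and Jensen's inequality gives

$$
0\le g(\mu)\le\mu\log(1+1/\mu)<1 .
$$

In particular, $g(\mu)\to0$ as $\mu\to0$.

As $\mu\to\infty$, the variable $\Pi_\mu\log(\Pi_\mu/\mu)-\Pi_\mu+\mu$ converges in law to half the square of a standard normal. It is nonnegative and at most $(\Pi_\mu-\mu)^2/\mu$, which is bounded in $L^2$ for $\mu\ge1$. Thus $g(\mu)\to1/2$. Finally,

$$
g(1)\ge e^{-1}\big(\log2+\tfrac12\log3+\tfrac16\log4\big)>\tfrac12 .
$$

This proves the first assertion.

For the second, size-biasing gives $E[B\log(B/\mu)]=\mu(E\log(1+B')-\log\mu)$. Here $B'$ is binomial with $n-1$ trials and mean $\mu'=\mu(n-1)/n$. We have $Ee^{-sB'}\le Ee^{-s\Pi_{\mu'}}$ and

$$
\log(1+x)=\int_0^\infty(1-e^{-sx})e^{-s}\,\frac{ds}s,
$$

so $E\log(1+B')\ge L(\mu')$. Moreover,

$$
L'(r)=E\log\frac{2+\Pi_r}{1+\Pi_r}\le E\frac1{1+\Pi_r}\le\frac1r .
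$$

Hence $L(\mu)-L(\mu')\le\log\frac n{n-1}\le\frac1{n-1}$, which completes the proof. ∎

### A.3 Infinite Ladder Number

*Proof of Theorem 4.7, item 3.* Fix a ladder $x_1,\dots,x_m$ with $m\ge2$, and put $c_0=\min_{i<j}c(x_i,x_j)>0$. Define $P$ by (20), with $m$ in place of $N$. For $1\le j<m$, let

$$
h_j=s^{-(m-j)/2}\,1_{\{x_1,\dots,x_j\}},\qquad W_j=\sqrt n\,(E_{P_n}h_j-E_Ph_j),
$$

and set $\phi=n^{-1/2}\sum_j(W_j)_+h_j$.

The function $\phi$ is nonnegative, vanishes off the ladder, and is nonincreasing along it. With probability tending to one, $\max\phi\le c_0$. On that event,

$$
\phi(x)-\phi(x_j)\le c(x,x_j)\qquad\text{for all }x\in\mathcal Z\text{ and }j\le m,
$$

because the left side can be positive only when $x=x_i$ with $i<j$. Hence $C(\eta,P)\ge E_\eta\phi-E_P\phi$ for every $\eta$. The variational formula for KL also gives

$$
KL(P_n\|\eta)\ge E_{P_n}\log(1+\phi)-\log E_\eta[1+\phi]\ge E_{P_n}\big[\phi-\tfrac12\phi^2\big]-E_\eta\phi .
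$$

Adding the two bounds, we find that on the same event

$$
n\Delta_n\ge\sum_j(W_j)_+^2-\frac12\sum_{j,l}(W_j)_+(W_l)_+E_{P_n}[h_jh_l].\tag{23}
$$

We have $E_P[h_jh_l]=s^{|j-l|/2}$ and $E_Ph_j=s^{(m-j)/2}$. Let $n\to\infty$ and then $s\to0$. By the central limit theorem, the right side of (23) converges in law to $\frac12\sum_{j<m}(\gamma_j)_+^2$, where the $\gamma_j$ are independent standard normals.

Given $q>0$, choose $m$ so that this limit exceeds $q$ with probability greater than $\delta$. By the portmanteau theorem, there is an $s$ such that $P^n(n\Delta_n>q)>\delta$ for all large $n$. Hence $\liminf_nn\epsilon_n^*(\delta)\ge q$. Since $q$ was arbitrary, the proof is complete. ∎
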